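# The Price of Self-Financing in Informal Transit Networks: Flat Fares, Free Entry and Efficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

Informal transit is rarely subsidized, and drivers enter a route until it pays no more than their next best option. Each route must therefore finance itself, usually from a fare that stays the same all day. The Mohring–Harwitz theorem says that self-financing costs nothing when prices can follow demand from period to period. The theorem is known to fail when they cannot. We determine by how much.

We consider arbitrary networks with transfers, finitely many periods, and convex congestion costs with constant returns to scale. Riders have arbitrary trip values and schedule preferences, and a common value of waiting time. Suppose each fare is fixed over a band of at most $b$ periods. We prove that there are fares and a free-entry equilibrium in which every route exactly breaks even, and riders obtain at least the first-best surplus of a planner whose vehicles cost $1+\ln b$ times as much. This factor is exact for every $b$. For polynomial costs of degree $d$, the worst-case factor is $(\gamma_d+o(1))\ln b$, where $1/(1-\gamma_d)$ is the price of anarchy of selfish routing. With a fixed fleet and a citywide license cap, cross-subsidies improve welfare over the best fare-regulated equilibrium by a factor of at most $2+\ln b$. The improvement can exceed $\ln b$ when trips involve a transfer, but is at most $3$ when all trips are direct.

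## 1 Introduction

Minibuses and shared auto-rickshaws carry much of the traffic of large cities in the developing world, with little public money (Cervero 2000). Authorities can usually post a fare for each route. They can seldom assign drivers to routes, move revenue between routes, or vary fares finely over the day. Drivers go where earnings are highest, and riders queue when seats run short.

Jalota and Tsao (2026) introduced a model of this market with independent routes and riders who differ only in their desired arrival times. At fixed fares, they show that selfish drivers can lose an unbounded fraction of social welfare, in the sense that the optimum can exceed the equilibrium by any factor. They also show that optimized fares restore ridership but not driver profit. They leave open whether fares can protect other objectives, such as welfare, and what happens with richer rider populations.

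Our starting point is that their equilibrium condition is a classical one. When drivers equalize earnings, the revenue of each route equals the opportunity cost of its vehicles, so each route is *self-financing*. Mohring and Harwitz (1962) proved that optimally priced and sized facilities have this property under constant returns to scale. Their theorem requires prices that track congestion, which a flat fare does not do. This leads to our question: *how much efficiency can a network lose when every route must pay for itself out of a flat fare?* The same question arises for toll roads.

**Our Contributions:** Section 3 sets up a model with overlapping routes, transfers, departure-time choice, and either boarding queues or smooth congestion. We assume discrete periods, constant returns to scale, and a common value of waiting time. Our guarantees concern the best equilibrium available to a regulator who knows demand. The *price of self-financing* is the smallest $L$ such that self-financing routes always give riders the first-best surplus at $L$ times the true vehicle cost.

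Section 4 contains the main result. If a fare covers at most $b$ periods, **the price of self-financing is exactly $1+\ln b$** (Theorem 1 and Proposition 2). The upper bound holds on every network, and a single route shows that it cannot be improved. The case $b=1$ is the Mohring–Harwitz theorem. For polynomial congestion costs of degree $d$, the price of self-financing is $(\gamma_d+o(1))\ln b$ as $b\to\infty$, where $\gamma_d=d(d+1)^{-(d+1)/d}$ (Theorem 2). The upper bounds come from one potential function. Its maximizers are equilibria for riders and drivers simultaneously, and under free entry its maximum equals rider surplus. For boarding queues and flat fares, we also give a bound that does not depend on the time grid, and we show that unequal values of time raise the factor to exactly $b$.

Section 5 addresses the welfare question of Jalota and Tsao in our model. With a fixed fleet, fares and a citywide license cap secure a $1/(2+\ln b)$ fraction of first-best welfare (Theorem 3). With one transfer per trip, cross-subsidies can beat these instruments by a factor approaching $H_b=1+\frac12+\dots+\frac1b$. Without transfers, the worst-case factor lies between $2$ and $3$, and no cap is needed (Theorem 4).

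Section 6 shows, for boarding queues, that fares with the guarantee of Theorem 1 and a small total budget imbalance can be found by solving a sequence of linear programs. The appendix contains the proofs not given in the main text.

## 2 Related Literature

The closest work is Jalota and Tsao (2026), from which we take the pairing of selfish drivers with riders who queue as in Vickrey (1969). Their welfare bound holds fares fixed and compares with a planner who keeps those fares. We optimize fares on general networks and compare with the first best. Jalota, Di and Elmachtoub (2026) bound the loss from a static toll at a bottleneck or in an aggregate city model. There, capacity is not chosen and there is no break-even condition.

Self-financing under first-best prices is classical (Steiner 1957, Mohring and Harwitz 1962) and extends to networks (Yang and Meng 2002). It survives flat tolls in a bottleneck with identical users (Arnott et al. 1993), but not in general (Arnott and Kraus 1998). Bichsel (2001) shows that it fails when two groups travel in different periods under one toll. Van den Berg (2024) studies its failure under coarse tolls and heterogeneous preferences. Verhoef and Mohring (2007) evaluate imposed budget balance numerically. To our knowledge, no worst-case bound on the cost of route-by-route self-financing with flat prices was known.

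Our method builds on the potential of Beckmann et al. (1956), which Marcotte (1986) optimized jointly with capacities in network design. Gairing et al. (2017) give approximation guarantees for that problem, which has no tolls, budget balance or time periods. Logarithmic losses from average-cost pricing are familiar in cost sharing (Moulin and Shenker 2001, Anshelevich et al. 2008), and we borrow the potential argument and the unraveling example from that literature. The new difficulty is that the shared cost is an endogenous capacity, and too little capacity lets queues dissipate the surplus. Our comparison with a handicapped planner follows Roughgarden and Tardos (2002). The constant $\gamma_d$ comes from the selfish routing bounds of Roughgarden (2003) and Correa et al. (2004).

## 3 Model

### 3.1 Preliminaries

There are routes $i\in[n]$ and periods $t\in[m]$. A mass $x_i\ge0$ of drivers serves route $i$ throughout the horizon, and the route is *open* if $x_i>0$.

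Riders belong to finitely many types $\theta$, of mass $\Lambda_\theta$. Each type has a finite set of *itineraries*. An itinerary $s$ is a nonempty set of pairs $(i,t)$, and is *direct* if it has one element. Its value $v_{\theta s}\in\mathbb R$ is measured relative to the outside option, net of operating cost, uncongested travel time and schedule delay. Let $\bar V=\sum_\theta\Lambda_\theta\max\{0,\max_s v_{\theta s}\}$.

An *assignment* $y\ge0$ satisfies $\sum_s y_{\theta s}\le\Lambda_\theta$. It induces flows $f_{it}=\sum_\theta\sum_{s\ni(i,t)}y_{\theta s}$ and, on open routes, loads $z_{it}=f_{it}/x_i$. We write $v\cdot y$ for $\sum_{\theta,s}v_{\theta s}y_{\theta s}$.

Route $i$ has a maximum load $a_i\in(0,\infty]$ and a per-rider congestion cost $c_i(z)$. The function $c_i$ is convex, nondecreasing and continuously differentiable on $[0,\infty)$, with $c_i(0)=0$. If $a_i=\infty$, we require $c_i\not\equiv0$ and omit all constraints and terms involving $a_i$. Two classes are of special interest:

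- the *queueing* technology $\mathcal Q$, with $c_i\equiv0$ and $a_i<\infty$;
- the *polynomial* technologies $\mathcal P_d$, with $a_i=\infty$ and $c_i$ a polynomial of degree at most $d$ with nonnegative coefficients.

A *plan* $(x,y)$ has no flow on closed routes and satisfies $z_{it}\le a_i$ on open routes. Its gross benefit is
$$G(x,y)=v\cdot y-\sum_{i,t}f_{it}\,c_i(z_{it}).$$

On each route, the periods are partitioned into given *fare bands* $k$ of at most $b$ periods each, and $k(t)$ denotes the band containing $t$. Band $k$ has ridership $N_{ik}=\sum_{t\in k}f_{it}$ and a fare $p_{ik}\ge0$, net of operating cost. Route revenue is $R_i=\sum_kp_{ik}N_{ik}$. Fares are *flat* if each route has a single band, so that $b=m$.

### 3.2 Rider and Driver Equilibrium

**Definition 1 (Rider Equilibrium).** Consider fares $p$, a plan $(x,y)$, and queueing costs $q_{it}\ge0$ with $q_{it}=0$ unless $z_{it}=a_i$. The *full price* on an open route is
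$$P_{it}=p_{ik(t)}+c_i(z_{it})+q_{it}.$$
Let $u_\theta$ be the maximum of $0$ and of $v_{\theta s}-\sum_{(i,t)\in s}P_{it}$ over itineraries on open routes. The outcome is a *rider equilibrium* if every itinerary used by type $\theta$ attains $u_\theta$, and all riders of type $\theta$ travel whenever $u_\theta>0$.

Rider surplus in a rider equilibrium is
$$U=\sum_\theta\Lambda_\theta u_\theta=G(x,y)-\sum_iR_i-\sum_{i,t}f_{it}q_{it}.\tag{1}$$

**Definition 2 (Equilibrium at Wage $\rho$).** A rider equilibrium is an *equilibrium at wage $\rho\ge 0$* if $R_i=\rho x_i$ for every route $i$.

Closed routes are given a zero fare, so no driver gains by moving to one. Under free entry, $\rho$ is the drivers' reservation wage, and $U$ is the entire net social surplus.

### 3.3 Price of Self-Financing

For $\rho>0$, let
$$\mathrm{OPT}(\rho)=\sup_{(x,y)}\Big\{G(x,y)-\rho\sum_ix_i\Big\}$$
be the first-best surplus. The planner here assigns drivers and riders directly, with no queues and no budget constraint. Let $U^{\mathrm{fare}}(\rho)$ be the supremum of $U$ over all fares and all equilibria at wage $\rho$. By (1), $U^{\mathrm{fare}}(\rho)\le\mathrm{OPT}(\rho)$.

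**Definition 3 (Price of Self-Financing).** For a class $\mathcal C$ of technologies, $L_b(\mathcal C)$ is the infimum of all $L\ge1$ such that $U^{\mathrm{fare}}(\rho)\ge\mathrm{OPT}(L\rho)$ for every $\rho>0$ and every instance with technologies in $\mathcal C$ and bands of at most $b$ periods.

We inflate costs because no positive fraction of $\mathrm{OPT}(\rho)$ can be guaranteed in general. Appendix A.1 gives instances with a positive first-best surplus in which no service can break even.

### 3.4 Discussion of Modeling Assumptions

The model of Jalota and Tsao, on a time grid, is the special case with the queueing technology, direct itineraries, one route per type, and piecewise linear schedule delay. There, $a_i$ is the number of seats a vehicle offers per period. Treating bottleneck queues as multipliers on capacity constraints follows Iryo and Yoshii (2007).

For trips with transfers, we assume that waiting does not push a later leg into another period. This is the usual multi-period static approximation. Congestion depends only on riders per vehicle, so economies of density are excluded.

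Reading $x_i$ as capacity and $p$ as tolls gives the standard multi-period road network. Link-specific capacity costs are covered by rescaling the units of $x_i$.

Finally, we evaluate the best equilibrium, whereas Jalota and Tsao evaluate the worst equilibrium under the best fares. Some selection is unavoidable on networks. If every trip needs two routes, the empty network is a free-entry equilibrium at any fares.

## 4 Price of Self-Financing Bounds

### 4.1 A Potential for Riders and Drivers

A flat break-even fare equals $\rho x/N$, which is the derivative of $\rho x\ln N$ with respect to ridership $N$. This suggests adding such a term to the Beckmann potential. We do so in a way that keeps the cost homogeneous of degree one, which makes the potential equal to rider surplus.

Define
$$B_i(z)=\int_0^zc_i(w)\,dw,\qquad E_i(z)=zc_i(z)-B_i(z).$$
Since $E_i(0)=0$ and $E_i'(z)=zc_i'(z)$ is nonnegative and nondecreasing, $E_i$ is nondecreasing, convex and superadditive.

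We give each route an auxiliary fleet size $\xi_i$, large enough to carry any band's riders within one period. Fix $\rho>0$ and $D\in(0,\infty]$. Call $(x,y,\xi)$ *admissible* if $(x,y)$ is a plan and
$$\sum_ix_i\le D,\qquad x_i\le\xi_i,\qquad N_{ik}\le a_i\xi_i.$$
Set $\Phi_i=0$ on closed routes. On open routes, set
$$\Phi_i=x_i\Big[\sum_tB_i(z_{it})+\sum_kE_i\Big(\frac{N_{ik}}{\xi_i}\Big)+\rho+\rho\ln\frac{\xi_i}{x_i}\Big].$$
The potential is $\Psi=v\cdot y-\sum_i\Phi_i$.

**Proposition 1 (Variational Principle).** *The potential attains a maximum $\Psi^*$ over admissible points. For every maximizer $(x,y,\xi)$, there are fares and queues that make $(x,y)$ an equilibrium at wage $\rho$. If $\sum_ix_i<D$, this equilibrium has $U=\Psi^*$.*

*Proof.* **Step 1: Existence.** The empty plan has $\Psi=0$, so we may restrict attention to points with $\Psi\ge0$. At such points, $\rho x_i\le\Phi_i\le\bar V$. Writing $\eta_{ik}=N_{ik}/\xi_i$, we have
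$$\frac{\partial\Phi_i}{\partial\xi_i}=\frac{x_i}{\xi_i}\Big(\rho-\sum_k\eta_{ik}E_i'(\eta_{ik})\Big).\tag{2}$$
Ridership and $x_i$ are bounded. Hence there is a constant $M$ such that lowering any $\xi_i>M$ to $M$ preserves admissibility and does not decrease $\Psi$. So some maximizing sequence converges.

If $x_i$ has a positive limit, then $\Phi_i$ converges. If $x_i\to0$, then $f_{it}\to0$ for every $t$. This is clear when $a_i<\infty$. Otherwise it follows from $x_iB_i(f_{it}/x_i)\le\bar V$ and $B_i(z)/z\to\infty$. The limit is therefore admissible, and since $\Phi_i\ge0$, it is a maximizer.

**Step 2: First-order conditions.** Fix a maximizer and hold all closed routes, and all itineraries using them, at zero. In the remaining variables, $\Psi$ is differentiable at the maximizer and the constraints are linear. So the Karush–Kuhn–Tucker conditions hold. Denote the nonnegative multipliers as follows.

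| Constraint | Multiplier |
|---|---|
| $\sum_sy_{\theta s}\le\Lambda_\theta$ | $u_\theta$ |
| $f_{it}\le a_ix_i$ | $q_{it}$ |
| $N_{ik}\le a_i\xi_i$ | $r_{ik}$ |
| $x_i\le\xi_i$ | $\nu_i$ |
| $\sum_ix_i\le D$ | $\kappa$ |

Define the fares
$$p_{ik}=\frac{x_i}{\xi_i}E_i'(\eta_{ik})+r_{ik}\ge0.$$
Stationarity in $y$ gives
$$v_{\theta s}-\sum_{(i,t)\in s}\big(p_{ik(t)}+c_i(z_{it})+q_{it}\big)\le u_\theta,\quad\text{with equality if }y_{\theta s}>0.\tag{3}$$
Next, multiply the stationarity condition for $\xi_i$ by $\xi_i$. Use (2) and the complementary slackness relations $r_{ik}a_i\xi_i=r_{ik}N_{ik}$ and $\nu_i\xi_i=\nu_ix_i$. This gives
$$R_i+\nu_ix_i=\rho x_i.\tag{4}$$
The derivative of $x_iB_i(f_{it}/x_i)$ in $x_i$ is $-E_i(z_{it})$. So stationarity in $x_i$ gives
$$\sum_tE_i(z_{it})+a_i\sum_tq_{it}=\sum_kE_i(\eta_{ik})+\rho\ln\frac{\xi_i}{x_i}+\nu_i+\kappa.\tag{5}$$

**Step 3: Removing the deficits $\nu_i$.** Suppose $\nu_i>0$. Then $\xi_i=x_i$, so $\eta_{ik}=\sum_{t\in k}z_{it}$. By superadditivity, $\sum_tE_i(z_{it})\le\sum_kE_i(\eta_{ik})$. Hence (5) implies that $a_i<\infty$ and $a_i\sum_tq_{it}\ge\nu_i$.

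A period with $q_{it}>0$ has $z_{it}=a_i\ge\eta_{ik(t)}$. It is therefore the only period of its band that carries riders. Choose $\sigma_t\in[0,q_{it}]$ with $a_i\sum_t\sigma_t=\nu_i$. Lower each $q_{it}$ by $\sigma_t$, and raise the fare of its band by $\sigma_t$.

Full prices are unchanged in periods with riders and weakly rise in the others, so (3) still holds. Revenue rises by $\sum_t\sigma_ta_ix_i=\nu_ix_i$, and the left side of (5) falls by $\nu_i$. Thus (3)–(5) now hold with $\nu_i=0$.

**Step 4: Equilibrium and surplus.** By (3) and complementary slackness, the outcome is a rider equilibrium with utilities $u_\theta$. By (4), it is an equilibrium at wage $\rho$. Using (1), then $zc_i(z)=B_i(z)+E_i(z)$, and then (5),
$$U=v\cdot y-\sum_{i\text{ open}}x_i\Big[\rho+\sum_tB_i(z_{it})+\sum_tE_i(z_{it})+a_i\sum_tq_{it}\Big]=\Psi^*-\kappa\sum_ix_i.$$
If $\sum_ix_i<D$, then $\kappa=0$. ∎

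For the queueing technology under free entry, (5) is a simple capacity rule. The queueing costs per seat, summed over a vehicle's day, equal its wage times $\ln(\xi_i/x_i)$. This is what keeps queues from consuming the surplus.

### 4.2 General Congestion Costs

For a plan, let $h_i$ be the largest ratio $N_{ik}/\max_{t\in k}f_{it}$ over bands of route $i$ with riders, and let $h_i=1$ if there are none. Then $1\le h_i\le b$. Under flat fares, $h_i$ is daily ridership divided by peak-period ridership.

**Theorem 1 (Approximate Self-Financing).** *For every instance of the model in Section 3 and every $\rho>0$, there is an equilibrium at wage $\rho$ whose rider surplus satisfies*
$$U\ \ge\ G(\hat x,\hat y)-\rho\sum_i(1+\ln\hat h_i)\,\hat x_i\qquad\text{for every plan }(\hat x,\hat y).$$
*In particular, $U\ge\mathrm{OPT}\big((1+\ln b)\rho\big)$.*

**Proposition 2 (Tightness).** *For every $b$, $L_b(\mathcal Q)=1+\ln b$. The lower bound holds with one route and a flat fare.*

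For $b=1$, Theorem 1 says that a first-best plan is self-financing, which is the Mohring–Harwitz theorem. For larger $b$, the loss is at most $\ln b$ times the first-best spending on vehicles. This holds however large the network, however many transfers riders make, and however widely their values differ.

*Proof of Theorem 1.* Apply Proposition 1 with $D=\infty$, so that $U=\Psi^*$. Given a plan, put $\xi_i=\hat h_i\hat x_i$. On each open route,
$$\hat N_{ik}/\xi_i\le\max_{t\in k}\hat z_{it}\le a_i.$$
So the point is admissible, and $E_i(\hat N_{ik}/\xi_i)\le\sum_{t\in k}E_i(\hat z_{it})$. Therefore $\Phi_i\le\sum_t\hat f_{it}c_i(\hat z_{it})+\rho\hat x_i(1+\ln\hat h_i)$. Summing over routes gives
$$\Psi^*\ge G(\hat x,\hat y)-\rho\sum_i(1+\ln\hat h_i)\hat x_i.\qquad∎\tag{6}$$

*Proof of Proposition 2.* Theorem 1 gives the upper bound, so let $b\ge2$. Take $m=b$, $\rho=1$, and one route with maximum load $1$. A unit mass of commuters can travel only in period 1 and has value $A=1+\ln b$.

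Fix $\varepsilon\in(0,1)$ and an integer $J\ge1$, and let $n_j=1+j(b-1)/J$. For each $t\ge2$ and $j\in[J]$, a mass $1/J$ of off-peak riders can travel only in period $t$ and has value $(1-\varepsilon)/n_j$. The total value $\Sigma$ of the off-peak riders is at most $\ln b$. It tends to $(1-\varepsilon)\ln b$ as $J\to\infty$.

We claim that every equilibrium has $U\le A-1$. If $x<1$, some commuters do not travel. So all commuters have zero utility, and $U\le\Sigma\le A-1$.

If $x\ge1$, revenue must be at least $1$. Suppose some off-peak riders travel, and let $j$ be the largest index among them. Then the fare is at most $(1-\varepsilon)/n_j$ and ridership is at most $n_j$, so revenue is below $1$. Hence only commuters travel, the fare is at least $1$, and again $U\le A-1$.

The plan with $x=1$ that carries everyone shows that $\mathrm{OPT}(L)\ge A+\Sigma-L$. So $U^{\mathrm{fare}}(1)\ge\mathrm{OPT}(L)$ requires $L\ge1+\Sigma$. Let $J\to\infty$ and then $\varepsilon\to0$. ∎

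The benchmark plan in this proof is a rider equilibrium at a flat fare of zero. The bound is therefore tight even against a planner who must charge a flat fare but may subsidize the route.

### 4.3 Polynomial Congestion Costs

Smooth congestion reduces the loss. The constant that governs the reduction is the one that governs selfish routing, whose price of anarchy for degree $d$ is $1/(1-\gamma_d)$.

**Theorem 2 (Polynomial Costs).** *Let $d\ge1$ and $\gamma_d=d(d+1)^{-(d+1)/d}$. For every $b$,*
$$\gamma_dH_b\ \le\ L_b(\mathcal P_d)\ \le\ 1+\frac d{d+1}\ln b.$$
*Moreover, for fixed $d$ and $b\to\infty$, $L_b(\mathcal P_d)=\gamma_d\ln b+O(\ln\ln b)$. The lower bound holds with one route.*

The leading constant is $1/4$ for linear costs and about $0.535$ for the quartic costs used in road planning. It tends to $1$ as $d\to\infty$, in agreement with Proposition 2. The upper bound evaluates the same potential at a point with a smaller fleet than the planner's. The proof is in Appendix A.1.

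### 4.4 Fine Time Grids and Unequal Values of Time

As the time grid is refined, $b$ grows. For bottleneck queues, a variant of the potential gives a bound that does not depend on the grid.

**Proposition 3 (Grid-Independent Bound).** *Consider the queueing technology with flat fares. Let $V>0$ exceed every value $v_{\theta s}$, and let $\Gamma=\max\{1,\max_iVma_i/\rho\}$. Then $U^{\mathrm{fare}}(\rho)\ge\mathrm{OPT}\big((1+\ln\Gamma)\rho\big)$.*

Here $ma_i$ is the number of seats a vehicle offers over the horizon. So $\Gamma$ compares the highest value of a trip with the wage cost of a seat.

The common value of waiting time, on the other hand, cannot be dropped.

**Proposition 4 (Unequal Values of Time).** *Consider the queueing technology with flat fares, so that $b=m$. Suppose type $\theta$ incurs cost $\alpha_\theta q_{it}$ from a queue $q_{it}$, for arbitrary $\alpha_\theta>0$. Then the price of self-financing is exactly $b$.*

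The reason is that very patient riders can make any queue prohibitive for everyone else. Both propositions are proved in Appendix A.2.

## 5 Fare Regulation versus Cross-Subsidization

We now fix a fleet of $D<\infty$ drivers with no outside earnings, and require $\sum_ix_i\le D$. Social welfare is $\mathrm{SW}=U+\sum_iR_i$. We compare three benchmarks.

- $\mathrm{OPT}_D$ is the supremum of $G$ over plans.
- $\mathrm{SW}^{\mathrm{sub}}$ is the supremum of welfare over rider equilibria, with fares and drivers both chosen centrally. As Jalota and Tsao observe in their model, budget-balanced cross-subsidies support any such allocation: each driver on an open route $i$ receives $\sum_jR_j/\sum_jx_j-R_i/x_i$.
- $\mathrm{SW}^{\mathrm{fare}}$ is the supremum of welfare over equilibria at any wage $\rho\ge0$.

Clearly $\mathrm{SW}^{\mathrm{fare}}\le\mathrm{SW}^{\mathrm{sub}}\le\mathrm{OPT}_D$. An equilibrium with $\rho>0$ that leaves drivers idle requires a cap on the total number of licenses. We allow the regulator this one citywide instrument, but no control over which routes drivers serve.

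**Theorem 3 (General Networks).** *With a license cap allowed, every instance satisfies $\mathrm{OPT}_D\le(2+\ln b)\,\mathrm{SW}^{\mathrm{fare}}$. For every $b$ and $\varepsilon>0$, some instance with the queueing technology and two legs per trip has $\mathrm{SW}^{\mathrm{sub}}\ge(H_b-\varepsilon)\,\mathrm{SW}^{\mathrm{fare}}>0$.*

**Theorem 4 (Direct Trips).** *If every itinerary is direct, then $\mathrm{SW}^{\mathrm{sub}}\le3\,\mathrm{SW}^{\mathrm{fare}}$ for every $b$, and no license cap is needed. The constant cannot be lowered below $2$.*

The two bounds in Theorem 3 differ by less than $3/2$. Theorem 4 allows overlapping routes and arbitrary peaks. Together, the theorems identify when cross-subsidies can be worth more than a constant factor: trips must involve transfers, and fares must span many periods.

*Proof of Theorem 3.* Assume $\mathrm{OPT}_D>0$, and apply Proposition 1 with
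$$\rho=\frac{\mathrm{OPT}_D}{(2+\ln b)D}.$$
If the maximizer uses all $D$ drivers, then $\mathrm{SW}\ge\sum_iR_i=\rho D$. Otherwise $U=\Psi^*$. Inequality (6) holds for every plan with at most $D$ drivers, so
$$\mathrm{SW}\ge\Psi^*\ge\mathrm{OPT}_D-(1+\ln b)\rho D=\rho D.$$

For the lower bound, take $D=1$, $m=b$ and flat fares. A feeder route $0$ has $a_0=1$, and onward routes $1,\dots,b$ have maximum load $a$. Type $t$ has mass $2$ and the single itinerary $\{(0,t),(t,t)\}$, of value $1/t$. No type can be fully served, so $U=0$ in every rider equilibrium.

At a feeder fare $p$, a feeder driver earns at most $p\cdot|\{t:1/t\ge p\}|\le1$. Any equilibrium with service thus has $\rho\le1$, and so $\mathrm{SW}^{\mathrm{fare}}\le1$.

A planner can instead set $x_0=1/(1+b/a)$ and $x_t=x_0/a$, make the feeder free, and charge $1/t$ on route $t$. Carrying a mass $x_0$ of each type is then a rider equilibrium without queues. Its welfare is $x_0H_b$, which tends to $H_b$ as $a\to\infty$. ∎

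*Proof Sketch of Theorem 4.* Take any centralized outcome. Setting all fares to zero preserves its rider surplus, because direct trips are substitutes. Halving its fares and letting drivers move yields welfare of at least half its revenue. The better of the two options achieves a third of its welfare. The complete proof is in Appendix A.3.

## 6 Computing Nearly Self-Financing Fares

The potential is not concave, but its global maximum is not needed to obtain the surplus guarantee. For the queueing technology and $h\in[1,b]^n$, let $\mathrm{LP}(h)$ be the linear program
$$\max\ v\cdot y-\rho\sum_i\Big(x_i\ln h_i+\frac{\xi_i}{h_i}\Big)\quad\text{s.t. }y\text{ is an assignment},\ \ f_{it}\le a_ix_i,\ \ N_{ik}\le a_i\xi_i,\ \ x,\xi\ge0.$$
Start from $h_i=b$ for all $i$. Solve $\mathrm{LP}(h)$, and read queues and fares from the multipliers of the two families of capacity constraints. Then multiply each open route's $h_i$ by its cost recovery ratio $R_i/(\rho x_i)$, and repeat. This is an instance of the concave–convex procedure (Yuille and Rangarajan 2003).

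**Theorem 5 (Computation).** *For the queueing technology and any $\rho,\varepsilon>0$, every iterate is a rider equilibrium with $U\ge\mathrm{OPT}((1+\ln b)\rho)$. One of the first $\lceil9/\varepsilon^2\rceil$ iterates satisfies $\sum_i|R_i-\rho x_i|\le\varepsilon\bar V$.*

The proof, including the choice among optimal solutions, is in Appendix A.4.

## 7 Conclusion and Future Work

Under constant returns to scale and a common value of waiting time, making every route pay for itself out of a fare that spans $b$ periods is, at the best equilibrium, no worse than raising vehicle costs by a factor of $1+\ln b$. This bound is exact and does not depend on the network. With a fixed fleet, cross-subsidies are worth at most a constant factor when trips are direct, and can be worth a logarithmic factor when they are not.

Several questions remain. We do not know whether the license cap in Theorem 3 is necessary, or the exact constant in Theorem 4. Values of time within a bounded ratio lie between Theorem 1 and Proposition 4, and our potential does not cover them. It would also be useful to treat queues that delay later legs of a trip, and to find conditions under which every equilibrium meets our bounds.

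## A Proofs

### A.1 Proof of Theorem 2

**Upper bound.** Fix $\lambda\in(0,1]$ and $\omega\ge1$, and put $h=\omega b^{d/(d+1)}$. Given a plan $(\hat x,\hat y)$, the point $(\lambda\hat x,\hat y,h\hat x)$ is admissible for $D=\infty$. Consider an open route. Drop its index, and let $Z_k=\sum_{t\in k}\hat z_t$. Then
$$\frac{\Phi}{\hat x}=\lambda\sum_tB\Big(\frac{\hat z_t}\lambda\Big)+\lambda\sum_kE\Big(\frac{Z_k}h\Big)+\rho\lambda\Big(1+\ln\frac h\lambda\Big).\tag{7}$$

First let $c(z)=z^j$ with $1\le j\le d$. Then $B(z)=z^{j+1}/(j+1)$ and $E(z)=jB(z)$. Hölder's inequality gives $Z_k^{j+1}\le b^j\sum_{t\in k}\hat z_t^{j+1}$. Also $b^j/h^{j+1}\le1/\omega$, because $j\le d$. So the first two terms of (7) total at most
$$\Big[\frac{\lambda^{-j}}{j+1}+\frac j{(j+1)\omega}\Big]\sum_t\hat z_tc(\hat z_t).$$

Suppose the bracket is at most $1$ for all $j\le d$. Since $B$ and $E$ are linear in $c$, the first two terms of (7) are then at most $\sum_t\hat z_tc(\hat z_t)$ for every cost in $\mathcal P_d$. Proposition 1 gives
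$$L_b(\mathcal P_d)\le\max\{1,\ \lambda(1+\ln(h/\lambda))\}.$$
The choice $\lambda=\omega=1$ makes the bracket equal to $1$ and yields $1+\frac d{d+1}\ln b$.

For the asymptotic bound, let $\lambda_0=(d+1)^{-1/d}$ and $\varepsilon\in(0,1-\lambda_0]$. Take $\lambda=\lambda_0/(1-\varepsilon)$ and $\omega=1/\varepsilon$. Bernoulli's inequality gives $\lambda_0^{-j}=(d+1)^{j/d}\le j+1$, so the bracket is at most $(1-\varepsilon)^j+\varepsilon\le1$. Since $\gamma_d=\lambda_0d/(d+1)$,
$$\lambda\Big(1+\ln\frac h\lambda\Big)=\frac{\gamma_d\ln b}{1-\varepsilon}+\lambda\Big(1+\ln\frac1{\varepsilon\lambda}\Big).$$
For large $b$, take $\varepsilon=1/\ln b$. The right side is then $\gamma_d\ln b+O(\ln\ln b)$.

**Lower bound.** Take one route with $c(z)=z^d$, a flat fare, $m=b$ and $\rho=1$. For each $t$, a unit mass of riders can travel only in period $t$ and has value $v_t=t^{-d/(d+1)}$.

If the route is open at fare $p$, then $z_t\le(v_t-p)_+^{1/d}$. For $p>0$, revenue per driver is therefore at most
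$$p\sum_{t=1}^b(v_t-p)_+^{1/d}<\int_0^\infty p\big(\tau^{-d/(d+1)}-p\big)_+^{1/d}d\tau=\Big[\Big(1-\frac pw\Big)^{1+1/d}\Big]_{w=p}^{\infty}=1,$$
where we substituted $w=\tau^{-d/(d+1)}$. For $p=0$, revenue is zero. So no service breaks even, and $U^{\mathrm{fare}}(1)=0$.

The plan with $x=1$ and $z_t=(v_t/(d+1))^{1/d}$ has
$$G=\gamma_d\sum_tv_t^{1+1/d}=\gamma_dH_b.$$
Hence $\mathrm{OPT}(L)>0$ for all $L<\gamma_dH_b$. ∎

### A.2 Proofs of Propositions 3 and 4

*Proof of Proposition 3.* Write $N_i$ for the total ridership of route $i$. In the definition of admissibility, take $D=\infty$ and replace $N_i\le a_i\xi_i$ by $N_i\le(\rho/V)\xi_i$. Now $\Phi_i=\rho x_i(1+\ln(\xi_i/x_i))$. Steps 1 and 2 of Proposition 1 apply, with $\rho/V$ in place of $a_i$ in that one constraint.

Suppose an open route has $\xi_i=x_i$ at a maximizer. Then $\Phi_i=\rho x_i$ is positive and at least $VN_i$. So it strictly exceeds the total value of the riders who use the route. Closing the route and removing those riders preserves admissibility and leaves the other $\Phi_j$ unchanged. This increases $\Psi$, a contradiction.

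Hence every $\nu_i=0$, and Step 4 gives an equilibrium at wage $\rho$ with $U=\Psi^*$. For any plan, $\xi_i=\Gamma\hat x_i$ is admissible, because $\hat N_i\le ma_i\hat x_i$. Thus $\Psi^*\ge G(\hat x,\hat y)-(1+\ln\Gamma)\rho\sum_i\hat x_i$. ∎

*Proof of Proposition 4.* For the upper bound, charge $\rho/a_i$ on route $i$. Let each rider choose a best option at these fares with no queues, and set $x_i=N_i/a_i$. This is an equilibrium at wage $\rho$, with
$$U=\max_y\Big\{v\cdot y-\rho\sum_iN_i/a_i\Big\}.$$
Every plan has $\hat N_i/a_i\le m\hat x_i$, so $U\ge\mathrm{OPT}(m\rho)$.

For the lower bound, let $m\ge2$, $\rho=1$ and $\varepsilon\in(0,\frac12)$. Take one route with maximum load $1$, and choose $M$ with $(1-2\varepsilon)(M+m)<M$. The riders are as follows.

| Riders | Period | Mass | Value | $\alpha_\theta$ |
|---|---|---|---|---|
| Commuters | $1$ | $1$ | $m$ | $1$ |
| Patient riders | $1$ | $M$ | $1-\varepsilon$ | $\varepsilon/m$ |
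| Off-peak riders | each $t\ge2$ | $1$ | $1-2\varepsilon$ | $1$ |

Consider an equilibrium with the route open. If $p>1-2\varepsilon$, only period 1 is used. Breaking even then requires $p\ge1$, so $U\le m-1$.

If $p\le1-2\varepsilon$, then $x=R<M$, so some patient riders do not travel. This requires $(\varepsilon/m)q_1\ge1-\varepsilon-p\ge\varepsilon$, and hence $q_1\ge m$. Commuters and patient riders then have zero utility, and again $U\le m-1$.

The plan with $x=1$ that carries the commuters and the off-peak riders has $G=m+(m-1)(1-2\varepsilon)$. So any valid factor satisfies $L\ge1+(m-1)(1-2\varepsilon)$. Let $\varepsilon\to0$. ∎

### A.3 Proof of Theorem 4

Write $p_{it}$ for $p_{ik(t)}$. Fix a rider equilibrium $(\hat p,\hat x,\hat y,\hat q)$ with $\sum_i\hat x_i\le D$. Let $\hat P$ be its full prices, $\hat U$ its rider surplus and $\hat R$ its total revenue. We show that $\mathrm{SW}^{\mathrm{fare}}\ge\hat U$ and $\mathrm{SW}^{\mathrm{fare}}\ge\hat R/2$.

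**Step 1: Duality.** For fixed $(p,x)$, the rider equilibrium conditions are the optimality conditions of the concave program
$$\max_{y:\ (x,y)\text{ is a plan}}\ v\cdot y-\sum_{i\text{ open},\,t}\big(p_{it}f_{it}+x_iB_i(z_{it})\big).\tag{8}$$
So a rider equilibrium exists. Let $u_\theta(P)$ be as in Definition 1, and let $B_i^*(w)=\max_{0\le z\le a_i}\{wz-B_i(z)\}$, a finite convex function. Define
$$J_p(P)=\sum_\theta\Lambda_\theta u_\theta(P)+\sum_{i\text{ open},\,t}x_iB_i^*(P_{it}-p_{it}).$$
For every feasible $y$ and every $P\ge p$, the objective of (8) is at most $J_p(P)$. Equality holds exactly when $y$ is a rider equilibrium with full prices $P$. Hence the equilibrium full prices are exactly the minimizers of $J_p$ over $P\ge p$.

**Step 2: Zero fares.** We use a lattice argument of the kind in Demange and Gale (1985). Keep the allocation $\hat x$, and let $P^0$ minimize $J_0$ over $P\ge0$. Write $\wedge$ and $\vee$ for the coordinatewise minimum and maximum.

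Since itineraries are direct,
$$u_\theta(P^0\wedge\hat P)=\max\{u_\theta(P^0),u_\theta(\hat P)\},\qquad u_\theta(P^0\vee\hat P)\le\min\{u_\theta(P^0),u_\theta(\hat P)\}.$$
In a coordinate where $P^0_{it}>\hat P_{it}$, convexity gives
$$B_i^*(\hat P_{it})+B_i^*(P^0_{it}-\hat p_{it})\le B_i^*(P^0_{it})+B_i^*(\hat P_{it}-\hat p_{it}).$$
Summing, we obtain
$$J_0(P^0\wedge\hat P)+J_{\hat p}(P^0\vee\hat P)\le J_0(P^0)+J_{\hat p}(\hat P).$$
Since $\hat P$ minimizes $J_{\hat p}$ over $P\ge\hat p$, it follows that $P^0\wedge\hat P$ minimizes $J_0$. So there is a rider equilibrium at zero fares whose full prices are at most $\hat P$. It is an equilibrium at wage $0$, and it has $U\ge\hat U$.

**Step 3: Half fares.** We adapt the half-price argument for posted prices (Feldman et al. 2015). Set $p=\hat p/2$. For $0<\varepsilon<D/n$, let
$$X_\varepsilon=\Big\{x:\ x_i\ge\varepsilon,\ \sum_ix_i=D\Big\}.$$
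On $X_\varepsilon$, the solution set $Y(x)$ of (8) is nonempty and convex, and it has a closed graph by Berge's theorem. Apply Kakutani's theorem to
$$(x,y)\mapsto\Big(\arg\max_{x'\in X_\varepsilon}\sum_ix_i'R_i(y)/x_i\Big)\times Y(x).$$
This gives a rider equilibrium in which every route with $x_i>\varepsilon$ earns $\rho=\max_jR_j/x_j$ per driver.

Consider the pairs $(i,t)$ with $\hat x_i>0$. Those with $z_{it}\ge\hat z_{it}$ contribute at most
$$\sum_i\hat x_i\sum_t2p_{it}z_{it}\le2\rho D$$
to $\hat R$. Every other pair has $z_{it}<\hat z_{it}\le a_i$. It thus has no queue, and $P_{it}\le\hat P_{it}-\hat p_{it}/2$. Each rider who used such a pair in the centralized outcome now has utility at least $\hat p_{it}/2$. Hence $U\ge(\hat R-2\rho D)/2$, that is,
$$U+\rho D\ge\hat R/2.$$

Now let $\varepsilon\to0$. The wage is bounded, because $\rho(D-n\varepsilon)\le\sum_iR_i\le\bar V$. Loads and queues are bounded, because riders never pay more than their values. Pass to a convergent subsequence of outcomes and utilities. Routes with $x_i\to0$ lose all their flow, and we close them. On the other routes, the equilibrium conditions pass to the limit. We obtain an equilibrium at the limiting wage that uses all $D$ drivers and has $\mathrm{SW}=U+\rho D\ge\hat R/2$.

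Steps 2 and 3 give $\hat U+\hat R\le3\,\mathrm{SW}^{\mathrm{fare}}$. Neither uses a license cap, since the wage is zero in Step 2 and all drivers work in Step 3.

**Lower bound.** Take $D=1$, $m\ge2$, flat fares, and two queueing routes with maximum load $1$. Let $\delta=H_m^{-1/2}$. On route 1, each period $t$ has its own mass $\delta$ of riders with value $\delta/t$, so their total value is $1$. On route 2, a mass $2$ of riders with value $1$ can travel only in period 1. These riders always have zero utility.

The allocation $(\delta,1-\delta)$ with fares $(0,1)$ achieves welfare $2-\delta$. In an equilibrium with route 1 open, its drivers earn at most $\delta$, so $\mathrm{SW}\le1+\delta$. With route 1 closed, $\mathrm{SW}\le1$. The ratio $(2-\delta)/(1+\delta)$ tends to $2$ as $m\to\infty$. ∎

### A.4 Proof of Theorem 5

Choose an optimal solution of $\mathrm{LP}(h)$ with $x_i=\max_tf_{it}/a_i$ and $\xi_i=\max_kN_{ik}/a_i$. This is possible because the cost coefficients of $x_i$ and $\xi_i$ are nonnegative. On open routes, $1\le\xi_i/x_i\le b$.

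Let $(u,q,p)$ be an optimal dual solution. By complementary slackness, we have a rider equilibrium, and $R_i=\rho\xi_i/h_i$. By strong duality, $U=\sum_\theta\Lambda_\theta u_\theta$ equals the optimal value. The update therefore sets $h_i$ to $\xi_i/x_i\in[1,b]$ on open routes, and leaves it unchanged on closed routes.

Initially $h_i=b$, and any plan is feasible with $\xi=b\hat x$. So the first optimal value is at least $\mathrm{OPT}((1+\ln b)\rho)$.

Let $C_i=\rho x_i$. Evaluating the current solution at the updated $h$ shows that the optimal value rises by at least
$$\sum_{i\text{ open}}\Big(R_i-C_i-C_i\ln\frac{R_i}{C_i}\Big)\ \ge\ \sum_i\big(\sqrt{R_i}-\sqrt{C_i}\big)^2=:\Delta,$$
where we used $\ln r\le2(\sqrt r-1)$. The values are thus nondecreasing, which proves the surplus guarantee.

All optimal values lie in $[0,\bar V]$. So one of the first $K$ iterates has $\Delta\le\bar V/K$. For that iterate, the Cauchy–Schwarz inequality and $\sum_iR_i\le\bar V$ give
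$$\sum_i|R_i-C_i|\le\sqrt\Delta\,\big(2\sqrt{\bar V}+\sqrt\Delta\big)\le\frac{3\bar V}{\sqrt K}.$$
Taking $K=\lceil9/\varepsilon^2\rceil$ completes the proof. ∎
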